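# Local Decomposition of Inverse Covariance Matrices beyond Chordal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural equation model (SEM) expresses an inverse covariance matrix as $\Theta=(I-B)D(I-B)^{\mathsf T}$. When the graph of $\Theta$ is chordal, $B$ can be chosen within that graph. This paper asks what happens on other graphs if $B$ may contain feedback cycles: how far apart must the variables linked by $B$ be? We determine the worst-case distance on every connected graph, up to absolute constant factors. Over all positive definite matrices it is the tree-length of the graph. Over attractive or walk-summable matrices it is the analogue of tree-length in which the tree may have one cycle. Two results underlie the second statement. First, walk-summable matrices decompose without fill along any orientation, cyclic or not, in which the parents of each node form a clique. Second, if a graph has two cycles that are independent modulo its short cycles, then local decompositions fail to exist for every attractive matrix and for almost every matrix. In particular, an attractive field on the $n\times n$ torus always needs links of length at least $n/4$, with no stationarity assumption on the field or on $B$.

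## 1 Introduction

Recovering a system of linear equations from the covariance of its variables is a basic task in causal discovery (Loh and Bühlmann, 2014) and in spatial statistics (Whittle, 1954). It amounts to solving
$$\Theta=(I-B)D(I-B)^{\mathsf T},\tag{1}$$
where $\Theta$ is the inverse covariance matrix, $B$ holds the coefficients and the diagonal matrix $D$ holds the inverse noise variances.

The ICID method of Dong et al. (2022) solves (1) under the constraint that $B$ vanishes wherever $\Theta$ does. Its authors show that this constraint can be met if $\Theta$ comes from a faithful directed acyclic graph (DAG), or if the graph of $\Theta$ is chordal. Both of these solutions are acyclic, although the constraint itself allows cycles. We ask which further matrices become decomposable because of cycles. A cyclic $B$ has twice as many available entries, and its columns can cancel one another, so the theory of Cholesky fill does not answer the question.

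**Related work.** Triangular factorization without fill characterizes chordal graphs (Rose, 1970; Paulsen et al., 1989). Drton and Yu (2010) show that chordality remains necessary for non-triangular factors, provided that each column is supported on a clique.

In spatial statistics, (1) turns a conditional autoregression into a simultaneous one. The nearest-neighbour field on $\mathbb Z^2$ has no finite-range solution with constant coefficients (Whittle, 1954; Besag, 1974). On finite graphs, Ver Hoef et al. (2018) show that solutions always exist, note that sparsity need not carry over, and search numerically for sparse nonnegative ones. Work on cyclic Gaussian SEMs has mainly addressed dimension, equivalence and structure learning (Ghassami et al., 2020; Améndola et al., 2020; Khorasani et al., 2026).

**Contributions.** We define the *range* of $\Theta$ as the least $r$ such that (1) has a solution linking only nodes within distance $r$ in the graph of $\Theta$. Range one is the constraint of ICID.

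We first show that cycles do help. Every matrix on the four-cycle has range one (Proposition 2), and so does every walk-summable matrix on a 1-perfectly orientable graph (Theorem 3). We then give a topological obstruction that applies to each individual attractive matrix (Theorem 4).

The main result, Theorem 5, gives matching bounds on every connected graph. For arbitrary matrices, feedback improves the worst-case range of DAGs by a factor of at most six. For attractive and walk-summable matrices the improvement can be unbounded: feedback absorbs one long cycle of the graph, but not two. We also deduce that, on graphs with two long cycles, the ICID constraint is almost surely infeasible for an estimated $\Theta$ with the correct support (Corollary 7).

## 2 Background

### 2.1 Definitions and notation

The *graph* of a symmetric $d\times d$ matrix $\Theta$ joins $i\ne j$ when $\Theta_{ij}\ne0$. Unless stated otherwise, $G$ is a connected graph on $d\ge2$ nodes, and all distances and diameters are measured in $G$. We write $\mathrm{Sym}(G)$ for the space of symmetric matrices whose graph is contained in $G$. For a subgraph $T$, the $d\times d$ adjacency matrix of $T$ is $\mathrm{Adj}(T)$.

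A positive definite matrix is *attractive* if its off-diagonal entries are nonpositive. It is *walk-summable* if it stays positive definite when each off-diagonal entry $\Theta_{ij}$ is replaced by $-|\Theta_{ij}|$ (Malioutov et al., 2006). This class contains the attractive matrices and the strictly diagonally dominant ones.

An orientation of a graph is *1-perfect* if the parents of each node are pairwise adjacent. Directed cycles are allowed. Graphs with such an orientation go back to Skrien (1982). They include chordal and circular-arc graphs, and can be recognized in polynomial time (Bang-Jensen et al., 1993).

For a connected graph $\Gamma$, a *$\Gamma$-decomposition* of $G$ assigns to each node $t$ of $\Gamma$ a set $V_t$ of nodes of $G$, called a bag, subject to two conditions:

- every edge of $G$ lies in a bag;
- for every $v$, the set $\{t:v\in V_t\}$ induces a connected subgraph of $\Gamma$.

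Its *length* is the largest diameter of a bag. Let $\ell_0(G)$ be the least length when $\Gamma$ is a tree, which is the *tree-length* of Dourisboure and Gavoille (2007). Let $\ell_1(G)$ be the least length when $\Gamma$ has at most one cycle. The cycle on $d$ nodes has $\ell_0=\lceil d/3\rceil$ and $\ell_1=1$.

Finally, $\beta_L(G)$ is the dimension of the real cycle space of $G$ modulo the span of the cycles of length at most $L$.

### 2.2 Structural equation models

A linear SEM is a system $\mathbf X=B^{\mathsf T}\mathbf X+\mathbf N$, where $B$ has zero diagonal, $I-B$ is invertible and $\mathbf N$ has diagonal covariance $D^{-1}$. An entry $B_{ij}\ne0$ represents an arc $i\to j$. The inverse covariance of $\mathbf X$ is (1), that is, for $i\ne j$,
$$\Theta_{ij}=-B_{ij}D_j-B_{ji}D_i+\sum_l B_{il}B_{jl}D_l,\qquad \Theta_{jj}=D_j+\sum_l B_{jl}^2D_l.\tag{2}$$

We use three classical facts about the acyclic case (Rose, 1970; Gavril, 1974; Rose et al., 1976).

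- **(F1)** A graph is chordal if and only if it has a tree decomposition whose bags are cliques.
- **(F2)** If $\Theta\succ0$ has its graph inside a chordal graph $H$, then (1) has an acyclic solution supported on $H$.
- **(F3)** Order the nodes of $G$. Join $u$ and $v$ whenever some path between them has all its interior nodes later than both. The resulting *filled graph* is chordal and contains $G$.

## 3 Range of the decomposition

Proofs of the numbered results are collected in Appendix A.

**Definition 1.** Let $\Theta$ have graph $G$. The set $\mathcal S_r(\Theta)$ consists of the solutions $(B,D)$ of (1) such that $D\succ0$ is diagonal, $\mathrm{diag}(B)=0$, and $B_{ij}=0$ whenever $\mathrm{dist}(i,j)>r$. The *range* of $\Theta\succ0$ is the least $r$ with $\mathcal S_r(\Theta)\ne\emptyset$.

The set $\mathcal S_1(\Theta)$ is the set of support-constrained decompositions of Dong et al. (2022). We denote by $R(G)$, $R_{\rm ws}(G)$ and $R_{\rm att}(G)$ the largest range of a positive definite, a walk-summable and an attractive matrix with graph $G$, respectively.

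### 3.1 Decomposition within the support

Chordality is not necessary for $R(G)=1$, and no list of forbidden induced subgraphs can replace it.

**Proposition 2.** *The four-cycle satisfies $R(G)=1$. Moreover, every graph is an induced subgraph of a graph with $R(G)=1$.*

For walk-summable matrices, the elimination ordering of a Cholesky factorization can be replaced by a cyclic orientation.

**Theorem 3.** *Fix a 1-perfect orientation of a graph $H$, and let $\Theta\in\mathrm{Sym}(H)$ be walk-summable.*

1. *Equation (1) has a solution with $D\succ0$ in which $B$ is supported on the arcs of this orientation and has spectral radius less than one. If $\Theta$ is attractive, then $B\ge0$.*
2. *For any attractive matrix $\Theta'$, the set $\mathcal S_1(\Theta')$ contains a pair with $B\ge0$ if and only if the graph of $\Theta'$ has a 1-perfect orientation.*

For example, taking $H$ complete shows that every walk-summable Gaussian distribution is a stable SEM on every tournament.

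### 3.2 An obstruction from two long cycles

**Theorem 4.** *Let $r\ge1$ and suppose that $\beta_{4r}(G)\ge2$. Then $\mathcal S_r(\Theta)=\emptyset$ for every attractive $\Theta$ with graph $G$. Moreover, the matrices with graph $G$ and $\mathcal S_r(\Theta)\ne\emptyset$ lie in a proper algebraic subset of $\mathrm{Sym}(G)$.*

The theorem places no condition on the signs of $B$, on its stability, or on $D$.

The proof twists $\Theta$ by a parameter $x\in\mathbb R^2$, with one coordinate for each cycle. A local decomposition makes the twisted determinant factor as $g(x)g(-x)$. By Perron–Frobenius theory, this determinant has simple zeros along a closed curve that is symmetric about the origin. Hence $g$ vanishes at exactly one point of each antipodal pair on the curve, which is impossible because the curve is connected. With a single cycle, the curve is replaced by two points and there is no contradiction.

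### 3.3 The range on an arbitrary graph

**Theorem 5.** *Every connected graph $G$ satisfies*
$$\tfrac16\,\ell_0(G)\le R(G)\le\ell_0(G),\tag{3}$$
$$\tfrac1{79}\,\ell_1(G)\le R_{\rm att}(G)\le R_{\rm ws}(G)\le\ell_1(G).\tag{4}$$
*The first inequality of (4) remains true if $R_{\rm att}$ is taken only over matrices in a given neighbourhood of the identity.*

For comparison, suppose that $B$ must be acyclic. It then comes from a Cholesky factorization. No entry cancels during the elimination of an attractive matrix, so the skeleton of $B$ is a filled graph. By (F1)–(F3), the best acyclic range is therefore exactly $\ell_0(G)$ for every attractive $\Theta$ with graph $G$. Allowing feedback replaces $\ell_0$ by $\ell_1$.

### 3.4 Algorithm

The solution in Theorem 3 is the limit of a fixed-point iteration for (2). It keeps one number $w_{ij}=w_{ji}$ for each edge of $H$. Below, $\mathrm{pa}$ and $\mathrm{ch}$ denote parents and children in the given orientation.

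**Algorithm 1.** Start from $w^0=0$ and $D^0_j=\Theta_{jj}$, and repeat
$$w^{t+1}_{ij}=-\Theta_{ij}+\sum_{l\in\mathrm{ch}(i)\cap\mathrm{ch}(j)}\frac{w^t_{il}w^t_{jl}}{D^t_l},\qquad D^{t+1}_j=\Theta_{jj}-\sum_{l\in\mathrm{ch}(j)}\frac{(w^t_{jl})^2}{D^t_l}.\tag{5}$$
From the limit $(w,D)$, set $B_{ij}=w_{ij}/D_j$ on each arc $i\to j$, and $B_{ij}=0$ elsewhere.

**Computational cost.** One iteration takes $O(k^2d)$ operations when each node has at most $k$ parents.

## 4 Examples

### 4.1 Lattices

**Corollary 6.** *Let $n\ge3$.*

1. *Every attractive matrix whose graph is the $n\times n$ torus has range between $n/4$ and $\lfloor n/2\rfloor+1$.*
2. *On the planar $n\times n$ grid, there are attractive matrices arbitrarily close to the identity whose range exceeds $(n-1)/39$.*

The planar grid has $\beta_4=0$, so the second statement uses the local form of the obstruction developed for Theorem 5.

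### 4.2 Estimated inverse covariance matrices

ICID is run on the inverse of an empirical covariance matrix whose small off-diagonal entries have been set to zero.

**Corollary 7.** *Consider a Gaussian SEM on a DAG whose skeleton has a connected component with $\beta_{8r}\ge2$. Let $\widehat\Theta$ be obtained by such a thresholding from more than $d$ independent samples. Almost surely, if the graph of $\widehat\Theta$ is the moral graph of the DAG, then $\mathcal S_r(\widehat\Theta)=\emptyset$.*

For fixed $r$, the hypothesis holds with high probability for Erdős–Rényi skeletons of constant mean degree greater than one. Indeed, the giant component has linearly many independent cycles, whereas the expected number of cycles of length at most $8r$ is bounded. On such graphs the equality in ICID can only be imposed up to a tolerance, however the noise variances are chosen.

## 5 Discussion

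The closest results are those of Drton and Yu (2010) and the classical theory of stationary fields. Drton and Yu require columns to be supported on cliques. Proposition 2 shows that their chordal characterization fails once columns may occupy whole neighbourhoods, and (3) replaces it at every radius. Our proof of (3) adapts their sign change on a cycle and combines it with breadth-first layering, as used by Dourisboure and Gavoille (2007) and Berger and Seymour (2024).

For chordless cycles, existence in Theorem 3 is essentially contained in Section 5 of Drton and Yu. Near the identity, it follows from the Jacobian computation of Améndola et al. (2020). Theorem 3 covers all 1-perfect orientations and all walk-summable matrices. For acyclic orientations, (5) is a version of the iteration of Chow and Patel (2015).

The stationary argument takes a Fourier transform and checks that one polynomial is not a squared modulus. It needs both $\Theta$ and $B$ to be translation invariant. Theorem 4 needs no symmetry of $\Theta$, $B$ or $G$. Its tools, the Floquet–Bloch twist and the convexity theorem of Kingman (1961), are standard. The geometric step in the proof of (4) is a shell argument of the kind used by Fujiwara and Papasoglu (2023) for cacti.

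The obstruction from two cycles depends on having one equation per variable. A walk-summable matrix is always a sum of positive semidefinite rank-one terms supported on edges and nodes, so it has a local factor if extra columns are allowed.

## 6 Conclusion and perspectives

On a class of connected graphs, all inverse covariance matrices have bounded range exactly when $\ell_0$ is bounded. All attractive ones, or equivalently all walk-summable ones, have bounded range exactly when $\ell_1$ is bounded.

Several questions remain. The constants in Theorem 5 are not optimized, and we do not characterize the graphs with $R(G)=1$. On the planar grid, our lower bound concerns some attractive matrices rather than all of them. Finally, the results concern exact decompositions, and it would be useful to know the smallest residual that a given range allows.

## Appendix A. Proofs

Call a real $d\times d$ matrix $A$ *$r$-local* if $A_{ij}=0$ whenever $\mathrm{dist}(i,j)>r$. Let $\mathcal F_r$ be the set of products $AA^{\mathsf T}$ with $A$ $r$-local. This set is closed, because $\|A\|_{\rm F}^2=\mathrm{tr}(AA^{\mathsf T})$.

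If $\Theta$ has graph $G$ and $(B,D)\in\mathcal S_r(\Theta)$, then $\Theta\in\mathcal F_r$, with $A=(I-B)D^{1/2}$. Conversely, an $r$-local factor $A$ with nonzero diagonal gives $B=I-A\,\mathrm{diag}(A)^{-1}$ and $D=\mathrm{diag}(A)^2$.

### A.1 Proof of Proposition 2

After a diagonal scaling, a positive definite matrix on the four-cycle has the form
$$\Theta=\begin{pmatrix}I&M\\M^{\mathsf T}&I\end{pmatrix},$$
where each block indexes a pair of opposite nodes and $\|M\|<1$. Write a singular value decomposition as $M=O_1\,\mathrm{diag}(\sin(a+b),\sin(a-b))\,O_2$, with $a\pm b\in[0,\pi/2)$. Put $U=O_1O_2$, $V=O_1\,\mathrm{diag}(1,-1)\,O_2$ and
$$A=\begin{pmatrix}\cos a\;I&\sin a\;U\\ \sin b\;V^{\mathsf T}&\cos b\;I\end{pmatrix}.$$
Then $AA^{\mathsf T}=\Theta$, and $A$ is 1-local with positive diagonal.

Now let $G_0$ have $m$ nodes, and form $G$ by adding $m$ nodes adjacent to all others. Let $\Theta\succ0$ have graph $G$, with leading block $\Theta_0$. For small $\epsilon>0$, the rows of
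$$\big(\epsilon I,\ (\Theta_0-\epsilon^2I)^{1/2}\big)$$
have Gram matrix $\Theta_0$. Multiplying any square factor of $\Theta$ by a suitable orthogonal matrix therefore gives a factor $A$ that starts with these rows. It is 1-local.

If a row $k>m$ vanished on the last $m$ columns, we would have $0<|\Theta_{1k}|\le\epsilon\sqrt{\Theta_{kk}}$. This is false for small $\epsilon$. Hence a generic rotation of the last $m$ columns makes the whole diagonal nonzero, and it preserves 1-locality. ∎

### A.2 Proof of Theorem 3

By (2), a fixed point of (5) with $D\succ0$ solves (1) on the diagonal and on the edges of $H$. Nonadjacent nodes have no common child, so the remaining equations read $0=0$. It remains to prove convergence.

Let $\bar\Theta$ have the diagonal of $\Theta$ and off-diagonal entries $-|\Theta_{ij}|$. It is attractive, so its inverse is entrywise nonnegative and $u=\bar\Theta^{-1}\mathbf 1$ is positive. Scaling both sides of $\Theta$ by $\mathrm{diag}(u)$ commutes with (5) and changes $B$ by a positive diagonal similarity. We may therefore assume that
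$$\mu_j:=\Theta_{jj}-\sum_{i\ne j}|\Theta_{ij}|>0\quad\text{for all }j.$$

*The attractive case.* Let $(\bar w^t,\bar D^t)$ be the iterates for $\bar\Theta$. We show by induction that $\bar w^t$ is nondecreasing, that $\bar D^t$ is nonincreasing, and that
$$\bar D_j^t\ge\mu_j+\sum_{i\in\mathrm{pa}(j)}\bar w_{ij}^t.\tag{6}$$
Inequality (6) holds at $t=0$, and we have $\bar w^1\ge\bar w^0$ and $\bar D^1=\bar D^0$. Monotonicity propagates as long as $\bar D^t$ is positive, since each fraction in (5) increases with $\bar w\ge0$ and decreases with $\bar D$.

To propagate (6), sum the first equation of (5) over the neighbours $i$ of $j$ in $H$. For a child $l$ of $j$, every other parent of $l$ is such a neighbour. Hence
$$\bar D^{t+1}_j-\sum_{i\sim j}\bar w^{t+1}_{ij}=\mu_j-\sum_{l\in\mathrm{ch}(j)}\bar w^t_{jl}\,\frac{\sum_{i\in\mathrm{pa}(l)}\bar w^t_{il}}{\bar D^t_l}\ \ge\ \mu_j-\sum_{l\in\mathrm{ch}(j)}\bar w^{t+1}_{jl},$$
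where we used (6) and $\bar w^t\le\bar w^{t+1}$. Every neighbour is either a parent or a child, so this is (6) at $t+1$.

The iterates are monotone and, by (6), bounded. They converge to a fixed point with $\bar D_j\ge\mu_j$. Its matrix $\bar B$ is nonnegative, with column sums less than one.

*General signs.* We claim that, entrywise,
$$|w^{t+1}-w^t|\le\bar w^{t+1}-\bar w^t,\qquad|D^{t+1}-D^t|\le\bar D^t-\bar D^{t+1}.\tag{7}$$
This holds at $t=0$. If it holds before $t$, summation gives $|w^{t'}|\le\bar w^{t'}$ and $D^{t'}\ge\bar D^{t'}>0$ for all $t'\le t$. Compare each fraction of (5) at times $t-1$ and $t$ through the identity
$$\frac{a'b'}{c'}-\frac{ab}{c}=\frac{(a'-a)b'}{c'}+\frac{a(b'-b)}{c'}+\frac{ab(c-c')}{cc'}.$$
Each term on the right is bounded in absolute value by the corresponding barred term. This proves (7) at $t$.

The iterates therefore converge, with $D\succ0$ and $|B|\le\bar B$. In particular $B$ has spectral radius less than one. This proves part 1 and the "if" direction of part 2.

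Conversely, let $\Theta'$ be attractive and $(B,D)\in\mathcal S_1(\Theta')$ with $B\ge0$. For nonadjacent $i,j$, equation (2) gives $B_{il}B_{jl}=0$ for all $l$. For adjacent $i,j$, the inequality $\Theta'_{ij}<0$ forces $B_{ij}>0$ or $B_{ji}>0$. Orienting each edge along a positive entry gives a 1-perfect orientation. ∎

### A.3 Twisted determinants

A *labelling* of a graph assigns a vector $\omega(i,j)=-\omega(j,i)\in\mathbb R^2$ to each ordered pair of adjacent nodes, and we put $\omega(i,i)=0$. The *period* of a closed walk is the sum of $\omega$ along it. For a matrix $\Theta$ on the graph and $x\in\mathbb R^2$, define
$$\Theta(x)_{ij}=\Theta_{ij}\,e^{x\cdot\omega(i,j)}.$$

**Lemma 8.** *Let $\Theta$ be attractive with a connected graph, and let $\omega$ be a labelling of this graph whose periods span $\mathbb R^2$. Suppose that $\det\Theta(x)=g(x)^{\mathsf T}g(-x)$ for a smooth map $g:\mathbb R^2\to\mathbb C^q$. Then some $x$ satisfies*
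$$\det\Theta(x)=0,\qquad g(x)\ne0,\qquad g(-x)\ne0.$$
*In particular, $q=1$ is impossible.*

*Proof.* A diagonal scaling multiplies the determinant by a positive constant, so we may assume $\Theta=I-W$ with $W\ge0$ irreducible. Let $\rho(x)$ be the Perron root of $W(x)$. It has four properties.

- We have $\rho(0)<1$, because $\Theta\succ0$.
- It is even, because $W(-x)=W(x)^{\mathsf T}$.
- It is convex, as the limit of the log-convex functions $(\mathbf 1^{\mathsf T}W(x)^m\mathbf 1)^{1/m}$ (Kingman, 1961).
- It tends to infinity with $|x|$. Indeed, a closed walk of length $m$ and period $p$, traversed in either direction, gives $\rho(x)^m\ge c\,e^{|x\cdot p|}$ with $c>0$, and the periods span $\mathbb R^2$.

Thus $O=\{x:\rho(x)=1\}$ is compact and meets each ray from the origin exactly once. It is homeomorphic to a circle, $O=-O$, and $\det\Theta(x)=0$ on $O$.

Fix $x\in O$ and let $t\uparrow1$. By convexity, $1-\rho(tx)\ge(1-t)(1-\rho(0))$. The Perron root of $W(x)$ is algebraically simple, so the other eigenvalues of $W(tx)$ stay away from $1$. Hence $|\det\Theta(tx)|\ge c'(1-t)$ for some $c'>0$ and all $t$ near $1$. If $g(x)=g(-x)=0$, this determinant would instead be $O((1-t)^2)$.

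The closed sets $Z=\{x\in O:g(x)=0\}$ and $-Z$ are therefore disjoint. They are either both empty or both nonempty, so they do not cover the connected set $O$. Any uncovered point has the required properties. ∎

### A.4 Proof of Theorem 4

The cycle space and the span of the short cycles are defined over $\mathbb Q$. Since $\beta_{4r}(G)\ge2$, there is a $\mathbb Z^2$-valued labelling whose periods span $\mathbb R^2$ and vanish on all cycles of length at most $4r$. They then vanish on all closed walks of length at most $4r$, which split into such cycles and backtracks.

For $\mathrm{dist}(i,j)\le2r$, let $\omega(i,j)$ be the sum along any walk from $i$ to $j$ of length at most $2r$. This does not depend on the walk. If $i$ and $k$ are both within distance $r$ of $j$, then $\omega(i,j)-\omega(k,j)=\omega(i,k)$.

Suppose that $\Theta=AA^{\mathsf T}\in\mathrm{Sym}(G)$ with $A$ $r$-local. Put $A(x)_{ij}=A_{ij}e^{x\cdot\omega(i,j)}$ on the support of $A$. The preceding identity gives $\Theta(x)=A(x)A(-x)^{\mathsf T}$, and so
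$$\det\Theta(x)=g(x)g(-x),\qquad g(x)=\det A(x).\tag{8}$$
By Lemma 8, $\Theta$ cannot be an attractive matrix with graph $G$.

For the second statement, note that $g$ lies in the complex span $\mathcal L$ of finitely many exponentials $e^{x\cdot p}$, independently of $A$. The map sending $g\in\mathcal L$ to $g(x)g(-x)$ is homogeneous quadratic, takes values in a finite-dimensional space, and vanishes only at $g=0$. It thus induces a morphism of complex projective spaces, so its image $\mathcal N$ is a Zariski-closed cone.

The coefficients of $\det\Theta(\cdot)$ are polynomials in $\Theta$. Hence the matrices $\Theta\in\mathrm{Sym}(G)$ with $\det\Theta(\cdot)\in\mathcal N$ form an algebraic set. By (8), it contains $\mathcal F_r\cap\mathrm{Sym}(G)$. By Lemma 8, which allows complex $g$, it contains no attractive matrix with graph $G$. It is therefore proper. ∎

### A.5 A local form of the obstruction

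**Lemma 9.** *Let $r\ge1$ and $s=6r$. Let $T$ be a connected subgraph of $G$ such that $I-\tau\,\mathrm{Adj}(T)$ is positive definite and belongs to $\mathcal F_r$ for some $\tau>0$. Colour the nodes of $T$ so that:*

- *(a) no three nodes with three different colours are pairwise within distance $s$ in $G$;*
- *(b) any two nodes of one colour are linked by a sequence of nodes of that colour, consecutive ones being joined by paths of $T$ of length at most $s$.*

*Let $\Gamma$ be the simple graph on the colours used, in which two colours are adjacent when an edge of $T$ joins them. Then $\Gamma$ has at most one cycle.*

*Proof.* Otherwise $\Gamma$ has two edges outside a spanning tree. Label them by the two basis vectors of $\mathbb R^2$, antisymmetrically, and label every other pair of colours by zero. For any nodes $i,j$ of $T$, let $\omega(i,j)$ be the label of their pair of colours.

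If $i,j,k$ are pairwise within distance $s$, then two of them share a colour by (a), and so
$$\omega(i,j)+\omega(j,k)=\omega(i,k).\tag{9}$$
In particular, $\omega$ sums to zero along any path of $T$ of length at most $s$ whose ends share a colour. By (b), each cycle of $\Gamma$ lifts to a closed walk of $T$ with the same period. The periods of $T$ therefore span $\mathbb R^2$.

Let $T$ have $n$ nodes, and write $I-\tau\,\mathrm{Adj}(T)=\Theta_T\oplus I=AA^{\mathsf T}$ with $A$ $r$-local. Let $J$ be the set of nodes within distance $r$ of $T$, and for $j\in J$ let $p(j)$ be a nearest node of $T$. The submatrix $F=A_{T,J}$ satisfies $FF^{\mathsf T}=\Theta_T$.

Let $P=F^{\mathsf T}\Theta_T^{-1}F$ be the orthogonal projector onto the row space of $F$. Since $A$ is square and invertible, $A^{\mathsf T}(AA^{\mathsf T})^{-1}A=I$. The $J\times J$ block of this identity is
$$P_{jk}=\delta_{jk}-\sum_{i\notin T}A_{ij}A_{ik}.$$
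Hence $P_{jk}=0$ whenever $\mathrm{dist}(j,k)>2r$. Define
$$F(x)_{ij}=F_{ij}\,e^{x\cdot\omega(i,p(j))},\qquad P(x)_{jk}=P_{jk}\,e^{x\cdot\omega(p(j),p(k))}.$$

A nonzero product $F_{ij}F_{kj}$, $F_{ij}P_{jk}$ or $P_{ij}P_{jk}$ involves the triple $(i,p(j),k)$, $(i,p(j),p(k))$ or $(p(i),p(j),p(k))$, respectively. These triples have diameter at most $2r$, $4r$ and $6r$. Thus (9) applies to every term, and
$$F(x)F(-x)^{\mathsf T}=\Theta_T(x),\qquad F(x)P(x)=F(x),\qquad P(x)^2=P(x).\tag{10}$$
Also $P(-x)^{\mathsf T}=P(x)$, and $\operatorname{rank}P(x)=\operatorname{tr}P(x)=\operatorname{tr}P=n$.

By the Cauchy–Binet formula, $\det\Theta_T(x)=g(x)^{\mathsf T}g(-x)$, where $g(x)$ lists the $n\times n$ minors of $F(x)$. Lemma 8 gives a point $x$ at which $F(x)$ and $F(-x)$ both have rank $n$, while $\Theta_T(x)v=0$ for some $v\ne0$.

The vector $y=F(-x)^{\mathsf T}v$ is then nonzero. By (10) it satisfies $F(x)y=0$ and $P(x)y=y$. But (10) also gives $\ker P(x)\subset\ker F(x)$, with equality because both matrices have rank $n$. Hence $y=P(x)y=0$, a contradiction. ∎

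### A.6 Proof of Theorem 5

**Upper bounds.** Given a $\Gamma$-decomposition of length $\ell$, let $H$ join any two nodes that share a bag. Then $H$ contains $G$, and its edges join nodes at distance at most $\ell$. If $\Gamma$ is a tree, (F1) and (F2) give $R(G)\le\ell$.

If $\Gamma$ has at most one cycle, then $H$ has a 1-perfect orientation. This is known (see Bang-Jensen et al., 1993), and we recall the argument. Orient $\Gamma$ so that every node has at most one outgoing edge. Let $\Gamma_v$ be the connected subgraph whose bags contain $v$. Within $\Gamma_v$, all maximal directed walks end at the same node or in the same cycle. So some node $t(v)$ is reachable within $\Gamma_v$ from all its nodes.

If $u$ and $v$ share a bag, follow the outgoing edges from that bag. The walk stays in both $\Gamma_u$ and $\Gamma_v$ until it first meets $t(u)$ or $t(v)$. Hence $u\in V_{t(v)}$ or $v\in V_{t(u)}$. Orient each edge of $H$ in a direction $u\to v$ for which $u\in V_{t(v)}$. All parents of $v$ then lie in one bag, so they form a clique. Theorem 3 gives $R_{\rm ws}(G)\le\ell$. The inequality $R_{\rm att}\le R_{\rm ws}$ is immediate.

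**Lower bound in (3).** Let $r=R(G)$. Every positive definite $\Theta\in\mathrm{Sym}(G)$ belongs to $\mathcal F_r$, since $\Theta-\epsilon\,\mathrm{Adj}(G)$ is positive definite with graph $G$ for small $\epsilon>0$, and $\mathcal F_r$ is closed.

*Claim. If the nodes of a cycle $C$ are split into three nonempty consecutive segments $X_1,X_2,X_3$, then there are nodes $y_a\in X_a$ that are pairwise within distance $2r$.*

Let $C$ have length $m$. Let $N$ be $\mathrm{Adj}(C)$ with the sign of the edge between $X_1$ and $X_2$ reversed. Its largest eigenvalue is $2\cos(\pi/m)$. For $2\cos(\pi/m)<\lambda<2$, we can thus write $\lambda I-N=AA^{\mathsf T}$ with $A$ $r$-local.

Define $Y_{ij}=-1$ if one of $i,j$ lies in $X_1$ and the other in $X_2$. Put $Y_{ij}=1$ for all other $i,j\in C$, and $Y_{ij}=0$ elsewhere. Then
$$\operatorname{tr}(A^{\mathsf T}YA)=\langle Y,\lambda I-N\rangle=m(\lambda-2)<0.$$
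If a vector $z$ vanishes on one of the segments, then $z^{\mathsf T}Yz$ is the square of a signed sum of its entries. So the support of some column of $A$ meets all three segments, which proves the claim.

Now fix a root $o$ and a breadth-first search tree, and let $h(v)=\mathrm{dist}(o,v)$. Order the nodes by nondecreasing $h$. Let $uv$ be an edge of the filled graph that is not in $G$, with $h(u)\le h(v)$. The path given by (F3) and the tree path between $u$ and $v$ form a cycle, since ancestors come earlier in the order.

Let $X_1$ run from $u$ up to the lowest common ancestor, let $X_2$ be the rest of the tree path, and let $X_3$ be the interior of the other path. Take $y_1,y_2,y_3$ from the claim. We have $h(y_3)\ge h(v)\ge h(u)$, so $h(y_1)$ and $h(y_2)$ are at least $h(v)-2r$. Since $y_1$ and $y_2$ lie on the tree paths from $o$ to $u$ and to $v$,
$$\mathrm{dist}(u,v)\le\mathrm{dist}(u,y_1)+\mathrm{dist}(y_1,y_2)+\mathrm{dist}(y_2,v)\le6r.$$
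Applying (F1) to the filled graph gives $\ell_0(G)\le6r$.

**Lower bound in (4).** Suppose that all attractive matrices with graph $G$ in some neighbourhood of $I$ have range at most $r$. Then $r\ge1$. By the same limiting argument, $I-\tau\,\mathrm{Adj}(T)\in\mathcal F_r$ for every subgraph $T$ and small $\tau>0$. Lemma 9 thus applies to every connected subgraph, with $s=6r$.

Keep $o$ and $h$ as above. For $k\ge0$, the $k$-th *shell* is $\{v:ks\le h(v)<(k+1)s\}$. Within each shell, link two nodes if their distance is at most $s$, and call the resulting connected components *cells*.

*Step 1: every cell has diameter less than $13s$.* Suppose that a cell $X$ in the $k$-th shell contains $u_1,u_3$ at distance at least $13s$. Move from $u_1$ to $u_3$ inside $X$ by steps of length at most $s$, and let $u_2$ be the first node at distance at least $6s$ from $u_1$. That distance is less than $7s$, so $u_1,u_2,u_3$ are pairwise at distance at least $6s$.

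The nodes within distance $s/2$ of $X$ induce a connected subgraph $U$, on which $h\ge ks-s/2$. Let $Q_a$ be a shortest path from $o$ to $u_a$, and put $T=U\cup Q_1\cup Q_2\cup Q_3$. Colour a node of $T$:

- *outer* if $h\ge ks-s/2$;
- *inner* if $h<ks-3s/2$;
- with the index $a$ of the path $Q_a$ containing it, otherwise.

A node of $Q_a$ that is not inner lies at distance less than $5s/2$ from $u_a$. Two such nodes on different paths are therefore more than $s$ apart. This shows that the colouring is well defined and that $o$ is inner. Inner and outer nodes are also more than $s$ apart.

Any three different colours include two indices or both *inner* and *outer*, so (a) holds. Each colour class is connected in $T$, so (b) holds. The graph of colours is $K_{2,3}$, which contradicts Lemma 9.

*Step 2: the graph of cells has at most one cycle.* Take $T=G$ and colour each node by its cell. Condition (b) holds by construction. Three nodes that are pairwise within distance $s$ occupy at most two shells, so two of them lie in the same cell. Thus (a) holds, and by Lemma 9 the graph $\Gamma$ of cells has at most one cycle.

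*Step 3: the decomposition.* Give each cell the bag consisting of its nodes and their neighbours. Every edge lies in a bag. A node lies in the bag of its own cell, and otherwise only in bags of adjacent cells. This is a $\Gamma$-decomposition of length at most $13s+1=78r+1\le79r$. ∎

### A.7 Proofs of Corollaries 6 and 7

*Corollary 6.* Label each step on the torus by its displacement in $\mathbb Z^2$. The periods form the lattice $n\mathbb Z^2$, and they vanish on closed walks of length less than $n$. So $\beta_{4r}\ge2$ whenever $4r<n$, and Theorem 4 gives the lower bound. The unions of two consecutive rows form a decomposition over a cycle, of length $\lfloor n/2\rfloor+1$. The upper bound follows from (4).

On the planar grid, suppose that all attractive matrices near $I$ have range at most $r$, and root Step 1 above at a corner. The $n$ nodes with $h=n-1$ lie in one cell, since consecutive ones are at distance two. The two extreme ones are at distance $2(n-1)$, so $2(n-1)<78r$. ∎

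*Corollary 7.* A matrix $B$ in $\mathcal S_r(\widehat\Theta)$ is block diagonal over the connected components. It therefore suffices to consider the given component $G_0$ of the skeleton and its moral graph $G$.

Take a labelling of $G_0$ whose periods span $\mathbb R^2$ and vanish on closed walks of length at most $8r$. Extend it to each additional edge of $G$ by summing along a path of length two through a common child. A closed walk of length at most $4r$ in $G$ then has the period of a closed walk of length at most $8r$ in $G_0$. Hence $\beta_{4r}(G)\ge2$.

The inverse empirical covariance has an inverse Wishart density, so its coordinate projection onto $\mathrm{Sym}(G)$ also has a density. When the support is correctly estimated, this projection is the corresponding block of $\widehat\Theta$. It avoids the algebraic set of Theorem 4 almost surely. ∎

## References

- C. Améndola, P. Dettling, M. Drton, F. Onori and J. Wu (2020). Structure learning for cyclic linear causal models. *UAI*. arXiv:2006.05978.
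- J. Bang-Jensen, J. Huang and E. Prisner (1993). In-tournament digraphs. *J. Combin. Theory Ser. B* 59.
- E. Berger and P. Seymour (2024). Bounded-diameter tree-decompositions. arXiv:2306.13282.
- J. Besag (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* 36.
- E. Chow and A. Patel (2015). Fine-grained parallel incomplete LU factorization. *SIAM J. Sci. Comput.* 37.
- S. Dong, K. Uemura, A. Fujii, S. Chang, Y. Koyanagi, K. Maruhashi and M. Sebag (2022). Learning large causal structures from inverse covariance matrix via sparse matrix decomposition. arXiv:2211.14221.
- Y. Dourisboure and C. Gavoille (2007). Tree-decompositions with bags of small diameter. *Discrete Math.* 307.
- M. Drton and J. Yu (2010). On a parametrization of positive semidefinite matrices with zeros. *SIAM J. Matrix Anal. Appl.* 31. arXiv:1001.3195.
- K. Fujiwara and P. Papasoglu (2023). A coarse-geometry characterization of cacti. Preprint.
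- F. Gavril (1974). The intersection graphs of subtrees in trees are exactly the chordal graphs. *J. Combin. Theory Ser. B* 16.
- A. Ghassami, A. Yang, N. Kiyavash and K. Zhang (2020). Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*. arXiv:1910.12993.
- S. Khorasani, A. Najar, S. Salehkaleybar and N. Kiyavash (2026). Differentiable structure learning for cyclic linear Gaussian models with latent confounders. arXiv:2609.38618.
- J. F. C. Kingman (1961). A convexity property of positive matrices. *Quart. J. Math.* 12.
- P.-L. Loh and P. Bühlmann (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.* 15.
- D. Malioutov, J. Johnson and A. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7.
- V. Paulsen, S. Power and R. Smith (1989). Schur products and matrix completions. *J. Funct. Anal.* 85.
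- D. Rose (1970). Triangulated graphs and the elimination process. *J. Math. Anal. Appl.* 32.
- D. Rose, R. Tarjan and G. Lueker (1976). Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5.
- D. Skrien (1982). A relationship between triangulated graphs, comparability graphs, proper interval graphs, proper circular-arc graphs, and nested interval graphs. *J. Graph Theory* 6.
- J. Ver Hoef, E. Hanks and M. Hooten (2018). On the relationship between conditional (CAR) and simultaneous (SAR) autoregressive models. *Spatial Statistics* 25. arXiv:1710.07000.
- P. Whittle (1954). On stationary processes in the plane. *Biometrika* 41.
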